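\documentclass[11pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Sh}{\widehat{\Sigma}}
\newcommand{\ph}{\widehat{\psi}}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\tr}{tr}

\title{Polynomial-Time Causal Inference under Structure Uncertainty\\ with Optimal Sample Overhead}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A confidence statement about a causal effect must account for the fact that the causal structure was learned from the same data. For linear Gaussian models on $d$ variables with equal error variances, Strieder and Drton used dual likelihood to obtain such a confidence region in closed form. Its coverage is asymptotic, and its formula is a union over $d!$ orderings. In this article, we construct a confidence interval that is computed in polynomial time and is valid for every sample size $n\ge d$. At every distribution in the model, it matches the length of every valid confidence region up to a factor $1+\varepsilon$, given $O(d^2\log d)$ times as many observations. The competitor may use unlimited computation and may be tailored to that distribution. No condition on sparsity, edge strength or eigenvalues is needed. We prove that the exponent $2$ is optimal for polynomial-time methods unless $\mathrm{NP}\subseteq\mathrm{BPP}$. When the set of predecessors of the treatment is unique, the interval is also asymptotically shorter than the dual likelihood region, at equal sample size, by a factor of order $\sqrt d$.

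\medskip\noindent
\emph{MSC2020:} 62D20, 62H22, 68Q17.\\
\emph{Keywords:} linear structural causal models, causal effects, dual likelihood, submodular minimization, computational lower bounds.
\end{abstract}

\section{Introduction}

The total effect of one variable on another can be estimated by regression once a valid adjustment set is known. With observational data, this set usually has to be found by causal discovery. Several causal orderings may then fit the data about equally well while implying different effects, and a reliable confidence region has to allow for all of them. This is a computational problem as much as a statistical one, since the number of orderings grows superexponentially with the number of variables.

For linear Gaussian structural causal models (SCMs) with equal error variances, Strieder et al.\ \cite{S21} and Strieder and Drton \cite{SD23} obtained confidence regions by test inversion. The latter work includes a split likelihood ratio region with finite-sample coverage. Strieder and Drton \cite[Theorem 3.2]{SD24} then derived a closed form from dual likelihood, and extended it to partially equal variances in \cite{SD24b}. All of these regions require a search over orderings. Other approaches to inference after causal discovery use confidence sets of orderings \cite{WKD}, resampling \cite{CGM} or randomized selection \cite{GZWJ}. The closest work on optimal length is that of Zhao \cite{Zhao}, whose results for general graphs concern triangle-faithful models near a distribution with one weak edge.

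In this work, we improve the main theorem of \cite{SD24}, which we review in Section \ref{sec:background}. In Section \ref{sec:main}, we replace the search over orderings by two greedy passes and a few submodular minimizations. The resulting interval has finite-sample coverage. Moreover, at every single distribution it competes with every valid region, at the price of a factor $O(d^2\log d)$ in sample size. In Section \ref{sec:hard}, we show that no polynomial-time method achieves this with a factor $d^{2-\varepsilon}$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. We are not aware of an earlier version of either bound. Section \ref{sec:conclusion} discusses the scope of the results.

Several ingredients are borrowed. Ordering variables by conditional variances is due to \cite{CDW,GH}, and combining the top-down and bottom-up directions is suggested in the conclusion of \cite{SD24}. Submodular minimization of log-determinants is used for structure learning in \cite{WB}. Spending part of the error level on a screening step goes back to \cite{BB}, and \cite{Zhao} combines a variance screen with $t$-intervals in a four-variable model. For acyclic orientations of graphs, it is known that one-sided degree bounds can be handled greedily whereas two-sided bounds are NP-complete \cite{KP}. Our lower bound joins a reduction of this type with moment-matching priors as in \cite{LNS}.

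\section{Background}\label{sec:background}

This section fixes the model, recalls the dual likelihood region, and introduces the benchmark against which we measure length.

\subsection{Causal Effects under Equal Error Variances}

We observe $n\ge d\ge2$ independent copies of a vector $X$, indexed by $V=\{1,\dots,d\}$, that solves
\[
X=BX+W,\qquad W\sim N(0,\sigma^2I_d),
\]
where the support of $B=[\beta_{k,l}]$ is a directed acyclic graph (DAG). Let $\M$ be the set of covariance matrices $\Sigma$ that arise in this way. Each $\Sigma\in\M$ determines $(B,\sigma^2)$ \cite{PB,CDW}.

We identify an ordering of $V$ with a complete DAG $G$ and write $p(k)$ for the set of predecessors of $k$. Let $\Sigma_{k,l|S}:=\Sigma_{k,l}-\Sigma_{k,S}\Sigma_{S,S}^{-1}\Sigma_{S,l}$. Then $\M=\bigcup_G\M(G)$, where $\M(G)$ consists of the positive definite matrices for which $\Sigma_{k,k|p(k)}$ does not depend on $k$. We call $G$ a \emph{true ordering} if $\Sigma\in\M(G)$, that is, if $G$ is a causal ordering for $B$. For fixed nodes $i\ne j$, the total causal effect of $i$ on $j$ is
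\[
\psi(\Sigma):=\Sigma_{j,i|p(i)}/\Sigma_{i,i|p(i)}
\]
for any true ordering. We abbreviate $S\cup\{k\}$ and $S\setminus\{k\}$ by $S+k$ and $S-k$.

\subsection{Confidence Regions via Dual Likelihood}

Let $\Sh$ be the sample covariance matrix, computed with known mean zero. Define
\[
v(k|S):=\Sh_{k,k|S},\qquad \bar v:=(\det\Sh)^{1/d},\qquad \ell(k|S):=\log\frac{v(k|S)}{\bar v}\quad(k\notin S).
\]
Two facts are used throughout: $\ell(k|S)$ is nonincreasing in $S$, and $\sum_k\ell(k|p(k))=0$ for every ordering. For $S\subseteq V-i$, put
\[
\ph(S):=\frac{\Sh_{j,i|S}}{v(i|S)},\qquad \tau(S)^2:=\frac{v(j|S+i)}{v(i|S)}.
\]
Both vanish if $j\in S$. Finally, let $K_G:=\sum_k1/v(k|p(k))$ and $K:=\min_GK_G$, so that
\begin{equation}\label{eq:KG}
\bar vK_G=d+\sum_k\phi\big(\ell(k|p(k))\big),\qquad \phi(x):=e^{-x}-1+x.
\end{equation}

The dual likelihood ratio statistic for a value $\psi$ is the minimum of
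\begin{equation}\label{eq:dual}
n\big\{\tr(\Sh^{-1}\Sigma')-\log\det(\Sh^{-1}\Sigma')-d\big\}
\end{equation}
over $\Sigma'\in\M$ with $\psi(\Sigma')=\psi$, minus its minimum over $\M$. Let $C(c)$ be the set of values for which the statistic is at most $c$. The closed form of \cite{SD24} says, in our notation, that $C(c)$ is the union of the intervals
\begin{equation}\label{eq:SD}
\Big\{\psi:\ K_G+\frac{(\psi-\ph(p(i)))^2}{v(j|p(i)+i)}\le Ke^{c/(dn)}\Big\}
\end{equation}
over all $G$ with $i$ before $j$, together with zero if $K_G\le Ke^{c/(dn)}$ for some $G$ with $j$ before $i$. The region $C$ of \cite[Theorem 3.2]{SD24} uses $c=\chi^2_{d,1-\alpha}$ for the intervals and $c=\chi^2_{d-1,1-\alpha}$ for the zero. That theorem states that $C$ has asymptotic coverage at least $1-\alpha$ at each fixed $\Sigma\in\M$.

\subsection{A Benchmark for Honest Confidence Regions}

A region $J$ is \emph{honest} if $P_\Sigma(\psi(\Sigma)\in J)\ge1-\alpha$ for all $\Sigma\in\M$ at the given sample size. We compare positive definite matrices by
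\[
\rho(\Sigma,\Sigma'):=\|\log(\Sigma^{-1/2}\Sigma'\Sigma^{-1/2})\|_F,
\]
which is a metric and is invariant under congruence \cite[Chapter 6]{Bhatia}. If $\rho(\Sigma,\Sigma')\le r$, then $e^{-r}\Sigma\preceq\Sigma'\preceq e^r\Sigma$, so corresponding conditional variances differ by a factor of at most $e^r$. If also $r\le1$, then the bound $e^x-1-x\le x^2$ on $[-1,1]$ gives
\begin{equation}\label{eq:KL}
\tr(\Sigma^{-1}\Sigma')-\log\det(\Sigma^{-1}\Sigma')-d\le r^2 .
\end{equation}
For positive definite $\Gamma$, define the local modulus of continuity
\[
\omega_\Gamma(r):=\diam\{\psi(\Sigma'):\Sigma'\in\M,\ \rho(\Gamma,\Sigma')\le r\}.
\]
The first part of the next lemma is the standard two-point bound; see \cite{DL,CLX,Zhao}.

\begin{lemma}\label{lem:bench}
Let $\Sigma\in\M$ and $\varepsilon,r\in(0,1]$.
\begin{itemize}
\item[a)] Every honest region $J$ based on $m$ observations satisfies
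\[
P_\Sigma\big(\diam J\ge\omega_\Sigma(\varepsilon/\sqrt m)\big)\ge1-2\alpha-\varepsilon .
\]
\item[b)] For every data set, $\omega_{\Sh}(r)\le\diam C(nr^2)$.
\end{itemize}
\end{lemma}

\begin{proof}
The $\rho$-ball meets each $\M(G)$ in a compact set on which $\psi$ is continuous. Hence the diameter in a) is attained by two matrices. By \eqref{eq:KL} and Pinsker's inequality, the law of the sample under either one is within total variation distance $\varepsilon/2$ of its law under $\Sigma$. Thus $J$ misses each of the two effects with $P_\Sigma$-probability at most $\alpha+\varepsilon/2$. Part b) follows from \eqref{eq:KL}, because \eqref{eq:dual} is nonnegative.
\end{proof}

\section{Bounding Total Causal Effects without Enumerating Orderings}\label{sec:main}

Fix $\alpha\in(0,1)$ and a screening level $\gamma\in(0,\alpha/2]$, for instance $\gamma=\alpha/d$. Let
\begin{equation}\label{eq:eta}
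\eta:=\frac1n+\log\frac{\chi^2_{n,\,1-\gamma/(2d)}}{\chi^2_{n-d+1,\,\gamma/(2d)}},\qquad \delta:=d\eta .
\end{equation}
An ordering is \emph{plausible} if $|\ell(k|p(k))|\le\eta$ for all $k$. Our aim is to bound $\ph(p(i))$ over all plausible orderings without having to find any of them.

\subsection{Top-Down and Bottom-Up Passes}

We first compute two sets $N$ and $A$, breaking ties by node label.
\begin{itemize}
\item Start with $N=\emptyset$. While some $k\notin N+i$ has $\ell(k|N)\le\eta$, add it to $N$.
\item Start with $A=V-i$. While some $k\in A$ has $\ell(k|A+i-k)\ge-\eta$, remove it from $A$.
\end{itemize}
Suppose $A\subseteq N$. We order the undecided nodes $R:=N\setminus A$ by their time of entry into $N$. For $T\subseteq R$, let $T_{<k}$ be the part of $T$ before $k$, and put $A_k:=A\cup R_{<k}$. The set $A_k$ contains all nodes that entered $N$ before $k$, so
\[
x_k:=\ell(k|A_k)\le\eta,\qquad k\in R .
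\]
The function $f(S):=\log\det\Sh_{S,S}-|S|\log\bar v$ has increments $f(S+k)-f(S)=\ell(k|S)$. It is therefore submodular, and $f(\emptyset)=f(V)=0$. We define the \emph{cost} of $T\subseteq R$ as
\begin{equation}\label{eq:g}
g(T):=f(A\cup T)-f(A)-\sum_{k\in T}x_k=\sum_{k\in T}\big\{\ell(k|A\cup T_{<k})-x_k\big\}.
\end{equation}
The cost is submodular and vanishes on initial segments of $R$. All terms of the last sum are nonnegative. The following lemma shows that plausible orderings have low cost. Conversely, sets of low cost correspond to equal variance models close to $\Sh$.

\begin{lemma}\label{lem:pass}
Suppose that a plausible ordering $G$ exists.
\begin{itemize}
\item[a)] $A\subseteq p(i)\subseteq N$ and $g(p(i)\setminus A)\le\delta$.
\item[b)] $|\ell(i|S)|\le\delta$ whenever $A\subseteq S\subseteq N$.
\item[c)] Let $T\subseteq R$, $S=A\cup T$ and $\theta\in\R$. There is $\Sigma'\in\M$ with
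\[
\psi(\Sigma')=\ph(S)+\theta\tau(S),\qquad \rho(\Sh,\Sigma')\le2g(T)+8\delta+\sqrt2|\theta| .
\]
\end{itemize}
\end{lemma}

\begin{proof}
If $k$ were the first node of $p(i)\setminus N$ in $G$, then $p(k)\subseteq N$ and $\ell(k|N)\le\eta$, so the first pass would not have stopped. If the last node of $A+i$ in $G$ were some $k\ne i$, then $A+i-k\subseteq p(k)$ and $\ell(k|A+i-k)\ge-\eta$, so the second pass would not have stopped. Hence $A\subseteq p(i)\subseteq N$.

Summing increments along the two passes gives
\begin{equation}\label{eq:upper}
f(N)\le\eta|N|,\qquad f(A+i)\le\eta(d-|A|-1).
\end{equation}
Summing along $G$ gives, for every $S\subseteq V$,
\begin{equation}\label{eq:lower}
f(S)\ge\sum_{k\in S}\ell(k|p(k))=-\sum_{k\notin S}\ell(k|p(k))\ge-\eta\min\{|S|,d-|S|\}.
\end{equation}
For $S=p(i)$ we also have $f(S)\le\eta|S|$. Since $\sum_{k\in R}x_k=f(N)-f(A)$,
\[
g(S\setminus A)=f(S)-f(N)+\sum_{k\in N\setminus S}x_k\le\eta|S|+\eta(d-|N|)+\eta(|N|-|S|)=\delta .
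\]
This proves a). By \eqref{eq:upper} and \eqref{eq:lower}, $\ell(i|A)=f(A+i)-f(A)\le\delta$ and $\ell(i|N)=f(N+i)-f(N)\ge-\delta$. Monotonicity yields b).

For c), note that $\ell(i|A)\ge\ell(i|p(i))\ge-\eta$. Thus $f(A)\le\delta$ by \eqref{eq:upper}, and $f(S)\le g(T)+2\delta$ by \eqref{eq:g}. Let the ordering $G'$ list $S$, then $i$, then the other nodes, with both blocks sorted as in $G$. Write $\ell'_k$ for the values of $\ell$ along $G'$. Compared with $G$, nodes in the first block can only lose predecessors, so they have $\ell'_k\ge-\eta$, with sum $f(S)$. Nodes in the last block can only gain predecessors, so they have $\ell_k'\le\eta$, with sum $-f(S+i)$. Using b),
\begin{equation}\label{eq:l1}
\sum_k|\ell'_k|\le f(S)+f(S+i)+|\ell(i|S)|+2\delta\le2g(T)+8\delta .
\end{equation}

Let $\Sh=\Lambda\Lambda^T$ be the Cholesky factorization along $G'$. If $j\in S$, then $\tau(S)=0$ and we put $\Lambda'=\Lambda$. Otherwise, restrict row $j$ of $\Lambda$ to the nodes after $i$. This vector has squared norm $v(j|S+i)$; let $w$ be its normalization. Put $\Lambda'=\Lambda(I_d+\theta w\mathbf 1_i^T)$, where $\mathbf 1_i$ is the $i$th unit vector. In both cases $\Lambda'$ is triangular with the same diagonal as $\Lambda$, and $\Lambda'_{j,i}/\Lambda'_{i,i}=\ph(S)+\theta\tau(S)$. The nontrivial singular values of $I_d+\theta w\mathbf 1_i^T$ are $\exp\{\pm\operatorname{arsinh}(\theta/2)\}$, so $\rho(\Sh,\Lambda'\Lambda'^T)\le\sqrt2|\theta|$.

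Finally, rescale the columns of $\Lambda'$ so that every diagonal entry equals $\sqrt{\bar v}$. This gives a matrix $\Sigma'\in\M(G')$ with the required effect. Its distance from $\Lambda'\Lambda'^T$ is $\|\ell'\|_2$, which is bounded by \eqref{eq:l1}.
\end{proof}

\subsection{Confidence Intervals with Submodular Minimization}

Lemma \ref{lem:pass} b), which needs both passes, says that all undecided nodes together explain only a small part of the variance of $X_i$. As a result, $\ph(A\cup T)-\ph(A)$ is close to an additive function $a(T):=\sum_{k\in T}a_k$, with
\[
a_k:=-\frac{\Sh_{i,k|A_k}\big(\Sh_{j,k|A_k}-\ph(A)\,\Sh_{i,k|A_k}\big)}{v(k|A_k)\,v(i|A)},\qquad k\in R .
\]
We bound $a$ over the sets of low cost by a Lagrangian relaxation. With the grid of multipliers $\mathcal U:=\{2^{-s}\|a\|_1:s=0,\dots,\lceil\log_2n\rceil\}$, let
\begin{equation}\label{eq:apm}
a^{\pm}:=\min_{\mu\in\mathcal U}\ \max_{T\subseteq R}\Big\{\pm a(T)+\mu\Big(1-\frac{g(T)}{\delta}\Big)\Big\}.
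\end{equation}
Further, with $n':=n-1-|N-j|\ge1$ and a Student $t$-quantile, define
\[
\tau^2:=\frac{v(j|A+i)}{v(i|N)},\qquad h^2:=\frac{v(i|A)}{v(i|N)}-1,\qquad q:=\frac{t_{n',\,1-(\alpha-\gamma)/2}}{\sqrt{n'}},
\]
and $\Delta:=\tau\{q+h(\sqrt\delta+h^2)\}$. Our interval is
\begin{equation}\label{eq:I}
I:=\big[\,\ph(A)-a^--\Delta,\ \ \ph(A)+a^++\Delta\,\big]
\end{equation}
if $A\subseteq N$, and $I:=\R$ otherwise. We denote its length by $|I|$.

In the DAG of $B$, let $A^*$ and $N^*$ be the sets of ancestors and of nondescendants of $i$, both without $i$, and let $d_0:=|N^*\setminus A^*|$. Let $\beta_{\min}$ be the smallest absolute value of a nonzero edge weight. By an operation we mean an arithmetic operation, a comparison, or the evaluation of a logarithm, square root or quantile. Our main result is the following.

\begin{theorem}\label{thm:main}
The interval $I$ can be computed from $\Sh$ with $\mathrm{poly}(d)\log n$ operations. For all $n\ge d\ge2$ and all $\Sigma\in\M$, it has the following properties.
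\begin{itemize}
\item[a)] $P_\Sigma(\psi(\Sigma)\in I)\ge1-\alpha$.
\item[b)] For each $\varepsilon\in(0,1)$ there is a constant $\kappa$, depending only on $\alpha$ and $\varepsilon$, such that the following holds. If $m\ge1$ and $n\ge\kappa\, d^2\log(d/\gamma)\,m$, then with probability at least $1-2\gamma$,
\[
|I|\le(1+\varepsilon)\min\Big\{\omega_\Sigma(\varepsilon/\sqrt m),\ \diam C\big(\kappa d^2\log(d/\gamma)\big)\Big\}.
\]
In particular, for every honest region $J$ based on $m$ observations, $|I|\le(1+\varepsilon)\diam J$ with probability at least $1-2\alpha-2\gamma-\varepsilon$.
\item[c)] If $\log(1+\beta_{\min}^2)>2\eta$, then $A=A^*$ and $N=N^*$ with probability at least $1-3\gamma$. Moreover, fix $\Sigma$ with $j\notin A^*$, and let $n\to\infty$ and $\gamma\to0$ with $\log(1/\gamma)=o(n)$. Then
\[
\frac{|I|}{\diam C}\le\frac{z_{1-\alpha/2}+\tfrac12\sqrt n\,h}{\sqrt{\chi^2_{d,1-\alpha}}}+o_P(1),\qquad nh^2\overset{\mathcal D}{\to}\chi^2_{d_0},
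\]
where $z_{1-\alpha/2}$ is the standard normal quantile and $\chi^2_0:=0$.
\end{itemize}
\end{theorem}

\begin{proof}
We use Lemmas \ref{lem:linear} and \ref{lem:length}, which are deterministic and are proved in Section \ref{sec:lemmas}.

The two passes evaluate $O(d^2)$ conditional variances. Each of the $O(\log n)$ inner problems in \eqref{eq:apm} minimizes a submodular function $\mu g/\delta\mp a$. A submodular function can be minimized with a number of evaluations and arithmetic operations that is polynomial in the size of the ground set \cite{IFF}. This gives the operation count.

a) Call a pair $(k,S)$ with $k\notin S$ \emph{regular} if $nv(k|S)/\Sigma_{k,k|S}$ lies between the two quantiles in \eqref{eq:eta}. The ratio has law $\chi^2_{n-|S|}$, so a fixed pair is regular with probability at least $1-\gamma/d$. Fix a true ordering $G$. With probability at least $1-\gamma$, all pairs $(k,p(k))$ are regular. The geometric mean $n\bar v/\sigma^2$ of their ratios then lies between the same quantiles. Hence
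\begin{equation}\label{eq:regular}
\big|\ell(k|S)-\log(\Sigma_{k,k|S}/\sigma^2)\big|\le\eta\quad\text{for every regular pair,}
\end{equation}
and in particular $G$ is plausible.

Let $S=p(i)$. If $j\in S$, then $\psi(\Sigma)=\ph(S)=0$. Otherwise the $t$-interval from the regression of $X_j$ on $X_{S+i}$, which has $n-|S|-1$ degrees of freedom, covers $\psi(\Sigma)$ with probability $1-\alpha+\gamma$. Suppose that it covers and that $G$ is plausible. By Lemma \ref{lem:pass} a), $S=A\cup T$ with $T\subseteq R$ and $g(T)\le\delta$. It follows that $\tau(S)\le\tau$ and, if $j\notin S$, that $n-|S|-1\ge n'$. In either case $|\psi(\Sigma)-\ph(S)|\le q\tau$. Since $g(T)\le\delta$, we have $-a^-\le a(T)\le a^+$. Lemma \ref{lem:linear} now gives $\psi(\Sigma)\in I$.

b) Put $r:=d\sqrt{\log(d/\gamma)/n}\le1/\sqrt{\kappa m}$. We use two standard bounds. First, $P(|\chi^2_k-k|>2\sqrt{ks}+2s)\le2e^{-s}$ \cite{LM}. Second, all singular values of an $n\times d$ standard normal matrix lie within $\sqrt d+s$ of $\sqrt n$ with probability at least $1-2e^{-s^2/2}$ \cite{DS}. The first bound gives
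\begin{equation}\label{eq:etabound}
\eta=O\big(\sqrt{\log(d/\gamma)/n}+d/n\big)
\end{equation}
as soon as $n$ exceeds a constant multiple of $d+\log(d/\gamma)$. Thus there is $c=c(\alpha)$ such that $\max\{\delta,q\}\le cr$ for all large $\kappa$. By the second bound we may also assume that $\rho(\Sigma,\Sh)\le cr$ with probability at least $1-\gamma$.

Suppose that this event occurs and that $G$ is plausible. Put $b:=(75/\varepsilon)^2cr$, and take $\kappa$ so large that $4b+cr\le\varepsilon/\sqrt m$ and $n(4b)^2\le\kappa d^2\log(d/\gamma)$. Lemma \ref{lem:length}, applied with $\varepsilon/75$, gives $|I|\le(1+\varepsilon)\omega_{\Sh}(4b)$. By the triangle inequality, $\omega_{\Sh}(4b)\le\omega_\Sigma(\varepsilon/\sqrt m)$. The remaining claims follow from Lemma \ref{lem:bench}.

c) Let $k$ be a descendant of $i$, and let $l$ be its last parent outside $N^*$ in a true ordering. Then $W_l$ enters $X_k$ with coefficient $\beta_{k,l}$, so $\Sigma_{k,k|N^*}\ge\sigma^2(1+\beta_{\min}^2)$. For $k\in A^*$, inverting the covariance matrix of the ancestral set $A^*+i$ gives
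\[
\Sigma_{k,k|A^*+i-k}=\sigma^2\Big/\Big(1+\sum_{l\in A^*+i}\beta_{l,k}^2\Big)\le\sigma^2/(1+\beta_{\min}^2).
\]
Consider these at most $d$ pairs, together with the pairs of two true orderings that have $p(i)=A^*$ and $p(i)=N^*$. All are regular with probability at least $1-3\gamma$. Then $A\subseteq A^*$ and $N^*\subseteq N$ by Lemma \ref{lem:pass} a). By \eqref{eq:regular}, $\ell(k|N^*)>\eta$ for descendants and $\ell(k|A^*+i-k)<-\eta$ for ancestors. By monotonicity, there can be no first descendant added to $N$ and no first ancestor removed from $A$. Hence $A=A^*$ and $N=N^*$.

In the asymptotic setting, $\delta\to0$ and these equalities hold with probability tending to one. The $F$-statistic for the nested regressions of $X_i$ on $X_{A^*}$ and $X_{N^*}$ shows that $nh^2\overset{\mathcal D}{\to}\chi^2_{d_0}$. Also $\sqrt n\,q\to z_{1-\alpha/2}$ and $\tau^2\to\tau_0^2:=\Sigma_{j,j|A^*+i}/\sigma^2>0$ in probability. The smallest multiplier in \eqref{eq:apm} and Lemma \ref{lem:linear} give $a^++a^-\le(1+2/n)\|a\|_1\le(1+2/n)\tau h$. Therefore
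\[
\sqrt n\,|I|\le\tau_0\big(2z_{1-\alpha/2}+\sqrt n\,h\big)+o_P(1).
\]

It remains to bound $\diam C$ from below. For any true ordering, $v(k|p(k))$ equals the sample mean of $W_k^2$ up to $O_P(1/n)$. Thus the values $\ell(k|p(k))$ are $O_P(n^{-1/2})$ and agree across true orderings up to $O_P(1/n)$. By \eqref{eq:KG}, the corresponding $K_G$ agree up to $O_P(n^{-3/2})$. For every other ordering, the sum in \eqref{eq:KG} has a positive limit. Hence $K_G-K=o_P(1/n)$ for true $G$, and $K\to d/\sigma^2$ in probability. For a true ordering with $p(i)=A^*$, the interval \eqref{eq:SD} in $C$ thus has length $2\tau_0(\chi^2_{d,1-\alpha}/n)^{1/2}(1+o_P(1))$.
\end{proof}

Part b) holds however weak the edges are, whereas part c) describes what happens once the structure is resolved. By \eqref{eq:etabound}, for $\beta_{\min}\le1$ this occurs when $n$ exceeds a constant multiple of $\beta_{\min}^{-4}\log(d/\gamma)+\beta_{\min}^{-2}d$. If $d_0=0$, then $I$ is exactly the $t$-interval of level $1-\alpha+\gamma$ for the correct adjustment set, or $\{0\}$ if $j\in A^*$. For $d_0=0$ and $\alpha=0.05$, the limiting bound on $|I|/\diam C$ is $0.46$ at $d=10$ and $0.18$ at $d=100$.

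\subsection{Linearization and Rounding}\label{sec:lemmas}

We first control the error of the additive approximation. The bound does not involve the condition number of $\Sh$.

\begin{lemma}\label{lem:linear}
Let $A\subseteq N$. Then $\|a\|_1\le\tau h$, and for all $T\subseteq R$,
\[
\big|\ph(A\cup T)-\ph(A)-a(T)\big|\le\tau h\big(\sqrt{g(T)}+h^2\big).
\]
\end{lemma}

\begin{proof}
Take vectors $\xi_1,\dots,\xi_d$ with Gram matrix $\Sh$, and let $\Pi_S$ be the orthogonal projection onto the span of $(\xi_k)_{k\in S}$. Put
\[
y:=\xi_j-\Pi_{A+i}\xi_j,\qquad u:=(\Pi_N-\Pi_A)\xi_i,\qquad e_k:=\frac{\xi_k-\Pi_{A_k}\xi_k}{\sqrt{v(k|A_k)}}\quad(k\in R).
\]
The $e_k$ are orthonormal, and $\|y\|\|u\|=\tau h\,v(i|N)$. Since $y$ is the residual of $\xi_j-\ph(A)\xi_i$ after projection by $\Pi_A$, we have $a_k=-\langle y,e_k\rangle\langle u,e_k\rangle/v(i|A)$. The Cauchy--Schwarz inequality gives the first claim.

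Let $S=A\cup T$ and $P:=\Pi_S-\Pi_A$, and let $E$ project onto the span of $(e_k)_{k\in T}$. Then
\[
\ph(S)-\ph(A)=\frac{\langle y,\xi_i-\Pi_S\xi_i\rangle}{v(i|S)}=-\frac{\langle y,Pu\rangle}{v(i|S)},\qquad a(T)=-\frac{\langle y,Eu\rangle}{v(i|A)} .
\]
As $v(i|N)\le v(i|S)\le v(i|A)$, these two numbers differ by at most $\tau h(\|P-E\|+h^2)$, in operator norm.

The range of $P$ has the basis $(\xi_k-\Pi_A\xi_k)_{k\in T}$, with Gram determinant $\det\Sh_{S,S}/\det\Sh_{A,A}$. The images of these vectors under $E$ have a triangular coordinate matrix in the basis $(e_k)_{k\in T}$, so their Gram determinant is $\prod_{k\in T}v(k|A_k)$. The second determinant divided by the first is $e^{-g(T)}$. This ratio is also the product of the squared cosines of the principal angles between the two ranges. Since $\|P-E\|$ is the sine of the largest angle, $\|P-E\|^2\le1-e^{-g(T)}\le g(T)$.
\end{proof}

Next, we show that the relaxation \eqref{eq:apm} is nearly tight for a larger budget. The idea is to cut a set of high cost into a few pieces of low cost.

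\begin{lemma}\label{lem:round}
Let $A\subseteq N$ and $2\delta\le b\le1$, and put $D:=\diam\{a(T):g(T)\le b\}$. Then $a^++a^-\le(1+8\delta/b)D$.
\end{lemma}

\begin{proof}
We claim that every $T\subseteq R$ satisfies
\begin{equation}\label{eq:cut}
|a(T)|\le\big(1+g(T)/b\big)D .
\end{equation}
For $k\in T$, let $c_k\ge0$ be the term of $k$ in the last sum of \eqref{eq:g}, and put $c_k=0$ for $k\in R\setminus T$. Cut $R$ from left to right into blocks of consecutive nodes. Make each block as long as possible subject to the sum of its $c_k$, omitting its first node, being at most $b$. For each block but the last, this sum plus the first term of the next block exceeds $b$. These extended sums have no term in common, so there are at most $1+g(T)/b$ blocks.

Let $Q$ be a block and $U$ the initial segment of $R$ before it. Expand $g(U\cup(T\cap Q))$ as in \eqref{eq:g}. The terms of $U$ and of the first node of $Q$ vanish. Every other term is at most $c_k$, because its conditioning set contains $A\cup T_{<k}$. Thus $U$ and $U\cup(T\cap Q)$ both have cost at most $b$, and $|a(T\cap Q)|\le D$. Summing over blocks proves \eqref{eq:cut}.

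Initial segments have cost zero, so $\max_k|a_k|\le D\le\|a\|_1$. Since $\delta\ge d/n$, we get $\|a\|_1/n\le2D\delta/b\le\|a\|_1$. Hence $\mathcal U$ contains some $\mu\in[2D\delta/b,\,4D\delta/b]$. If $g(T)>b$, then \eqref{eq:cut} gives $\pm a(T)-\mu g(T)/\delta\le0=a(\emptyset)$. Therefore $a^\pm\le\max\{\pm a(T):g(T)\le b\}+\mu$. Adding the two bounds completes the proof.
\end{proof}

Together, these results bound the length of $I$ by the modulus at $\Sh$.

\begin{lemma}\label{lem:length}
Suppose that a plausible ordering exists. If $0<\varepsilon\le1/2$, $b\le1$ and $\max\{\delta,q\}\le\varepsilon^2b$, then $|I|\le(1+75\varepsilon)\,\omega_{\Sh}(4b)$.
\end{lemma}

\begin{proof}
Write $\omega:=\omega_{\Sh}(4b)$ and note that $\delta\le b/4\le1/4$. Lemma \ref{lem:pass} b) gives $h^2\le e^{2\delta}-1\le4\delta$ and $\tau\le2\tau(A)$. Lemma \ref{lem:pass} c) with $T=\emptyset$ and $\theta=\pm b$ gives $\omega\ge2b\tau(A)\ge b\tau$. Consequently,
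\[
\Delta\le\tau(q+10\delta)\le11\varepsilon^2\omega,\qquad \tau h(\sqrt b+h^2)\le10\varepsilon b\tau\le10\varepsilon\omega .
\]
By Lemma \ref{lem:pass} c) with $\theta=0$, the values $\ph(A\cup T)$ with $g(T)\le b$ form a set of diameter at most $\omega$. So $D\le(1+20\varepsilon)\omega$ by Lemma \ref{lem:linear}. Lemma \ref{lem:round} now yields
\[
|I|=a^++a^-+2\Delta\le\big\{(1+8\varepsilon^2)(1+20\varepsilon)+22\varepsilon^2\big\}\omega\le(1+75\varepsilon)\omega.\qedhere
\]
\end{proof}

\section{Computational Limits of Confidence Regions for Total Causal Effects}\label{sec:hard}

We now show that the exponent $2$ is optimal in both comparisons of Theorem \ref{thm:main} b).

\subsection{Necessity of the Quadratic Overhead}

One explicit competitor suffices. Take $\gamma=\alpha/d$. Let $J^{\mathrm{ex}}:=\{0\}$ if no plausible ordering places $i$ before $j$, and $J^{\mathrm{ex}}:=I$ otherwise. This interval can be computed by exhaustive search. It is honest, because it covers on the event used in the proof of Theorem \ref{thm:main} a).

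In this section, a \emph{polynomial-time interval} is a randomized Turing machine that reads binary digits of the sample and returns two endpoints in time polynomial in $n$ and $d$.

\begin{theorem}\label{thm:hard}
Let $\alpha\in(0,1/2)$ and $\varepsilon\in(0,1-2\alpha)$, and assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$. For every honest polynomial-time interval $\tilde I$, there is a sequence of triples $(d,n,\Sigma)$ with $d\to\infty$, $n$ polynomial in $d$, and $\Sigma\in\M$ with eigenvalues in $[1/2,2]$, such that the following holds for $m:=\lceil n/d^{2-\varepsilon}\rceil$.
\begin{itemize}
\item[a)] $\omega_\Sigma(1/\sqrt m)=0$. With probability tending to one, $J^{\mathrm{ex}}$ based on $m$ observations and $C(d^{2-\varepsilon})$ based on $n$ observations both equal $\{0\}$.
\item[b)] Based on $n$ observations, $P_\Sigma(|\tilde I|\ge n^{-1/4})\ge1-2\alpha-\varepsilon$.
\end{itemize}
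\end{theorem}

The benchmarks in a) have length zero. Hence the overhead cannot be lowered to $d^{2-\varepsilon}$ even if the length factor $1+\varepsilon$ in Theorem \ref{thm:main} b) is replaced by an arbitrary function of $d$ and $n$.

The proof is a reduction from 3-SAT. When all edges are weak, the direction of an edge shows only through its contribution to the variance of its head. The data then amount to noisy in-degrees of an unknown acyclic orientation. We encode a formula by in-degree constraints at some nodes, and hide the in-degree changes at all other nodes.

\subsection{Encoding Formulas by Orientations}

Throughout, the in-degree of a node is the total weight of its incoming edges. Consider a formula with $M$ clauses of three literals each. Its \emph{core graph} has nodes $i$ and $j$, a node for each clause, and a node for each variable and for its negation. For each occurrence of a literal $\lambda$ in a clause $c$, it has two further nodes $u$ and $u'$. The edges, with their weights and an acyclic base orientation $o_0$, are
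\[
j\xrightarrow{M}i,\qquad i\xrightarrow{1}c,\qquad c\xrightarrow{1}u,\qquad \lambda\xrightarrow{3}u,\qquad \bar\lambda\xrightarrow{1}u,\qquad u\xrightarrow{2}u' .
\]
The total weight is $23M$. The nodes $i$, $c$ and $u$ are \emph{constrained}, with in-degrees $M$, $1$ and $5$. The other nodes, of which there are at most $10M$, are \emph{free}.

\begin{lemma}\label{lem:sat}
The formula is satisfiable if and only if the core graph has an acyclic orientation $o_1$ with $i\to j$ in which every constrained node has the same in-degree as in $o_0$.
\end{lemma}

\begin{proof}
In such an orientation, the in-degree of $i$ forces $c\to i$ for every clause. Each clause then has an occurrence with $u\to c$. The in-degree $5$ of this node $u$ must come from $\lambda$ and $u'$, so $\lambda\to u\to\bar\lambda$. Fix a topological ordering and declare a literal true if it precedes its negation. This satisfies every clause.

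Conversely, select one true occurrence in each clause. Order the nodes as follows: true literals, selected $u'$, selected $u$, false literals, clauses, $i$, $j$, remaining $u$, remaining $u'$. The induced orientation has the required in-degrees.
\end{proof}

To hide the changes at free nodes, fix an even integer $H\ge16/\varepsilon$. From now on, $M\to\infty$ and constants may depend on $\alpha$, $\varepsilon$ and $H$. On the nonconstant vectors $z\in\{0,1\}^H$, define the signed measure $\nu(z):=(-1)^{|z|}(2|z|-H)$, where $|z|=\sum_lz_l$. Alternating sums over the whole cube annihilate polynomials of degree less than $H$. Thus every polynomial $\varphi$ of degree at most $H-2$ satisfies
\begin{equation}\label{eq:moments}
\sum_{z\text{ nonconstant}}\nu(z)\varphi(z)=H\{\varphi(0,\dots,0)-\varphi(1,\dots,1)\}.
\end{equation}
In particular, the positive and negative parts of $\nu$ have equal mass. Normalize them to probability measures $P_0$ and $P_1$, and put $\pi_\theta:=P_\theta(z_1=1)$. Taking $\varphi=z_1$ shows that $\pi_1>\pi_0$. Complementing $z$ changes the sign of $\nu$, so $\pi_0+\pi_1=1$. Both measures are exchangeable and avoid constant vectors, so $0<\pi_\theta<1$. Set
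\[
L:=M^{3H},\qquad w_0:=M^{-6},\qquad Z_0:=\lfloor(\pi_1-\pi_0)L\rfloor,\qquad F:=w_0Z_0 .
\]

A \emph{bundle} from a node $s$ to a node $s'$ consists of $L$ paths between them, each with $H$ new interior nodes and $H+1$ edges of weight $w_0$. A vector $z$ orients a path: the $l$th edge points towards $s'$ if and only if $z_l=1$, where $z_{H+1}:=z_1$. As $z$ is nonconstant, no directed cycle can pass through the path. The bundle is in \emph{state} $\theta$ if its paths are oriented by independent draws from $P_\theta$. If $Z$ of them have $z_1=1$, the bundle adds $w_0(L-Z)$ to the in-degree of $s$ and $w_0Z$ to that of $s'$. Let $Y$ be the vector of in-degrees of the interior nodes, with independent $N(0,1/2)$ noise added to each entry.

\begin{lemma}\label{lem:bundle}
The law of $(Y,Z)$ in state $0$ and the law of $(Y,Z-Z_0)$ in state $1$ are at total variation distance $O(w_0)$.
\end{lemma}

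Thus a change of state moves in-degree $F$ from $s$ to $s'$ and leaves almost no other trace. The proof is in Appendix \ref{app:bundle}.

\subsection{From Orientations to Causal Models}

\begin{proof}[Proof of Theorem \ref{thm:hard}]
Multiply the weights of the core graph by $F$, and add $23M$ bundles for each ordered pair of distinct free nodes. The resulting graph has $d$ nodes, where $23ML\le d=O(L^{1+1/H})$. Its weights $w_{k,l}$ are at most $d$. Since $F$ is of order $L^{1-2/H}$, we have $F\ge d^{1-\varepsilon/4}$ for large $M$. Put $n:=d^{40}$ and $t:=n^{-1/2}$. Then
\begin{equation}\label{eq:signal}
tF\ge d^{\varepsilon/4}/\sqrt m .
\end{equation}
All estimates below are uniform over formulas and orientations.

\emph{Step 1: covariance matrices.} For an acyclic orientation $o$ with in-degree vector $y(o)$, choose a topological ordering $G$. Define $\Sigma^o$ by the off-diagonal entries $\sqrt{tw_{k,l}}$, and choose its diagonal successively along $G$ so that $\Sigma^o_{k,k|p(k)}=1$. Then $\Sigma^o\in\M(G)$ and $\det\Sigma^o=1$.

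Let $\zeta:=2\sqrt{td}$. Suppose that $\Gamma$ is symmetric and that the entries of $\Gamma_{S,S}-I_{|S|}$ and $\Gamma_{k,S}$ are bounded by $\zeta$. Then $\|\Gamma_{S,S}^{-1}-I_{|S|}\|\le2d\zeta$. Since $d^2\zeta^3=O(td^{-6})$, it follows that
\begin{equation}\label{eq:expand}
\Gamma_{k,k|S}=\Gamma_{k,k}-\sum_{l\in S}\Gamma_{k,l}^2+O(td^{-6}).
\end{equation}
By induction along $G$, $\Sigma^o_{k,k}=1+ty_k(o)+O(td^{-6})$. In particular, the eigenvalues of $\Sigma^o$ tend to one. For any ordering $G'$, with predecessor sets $p'(k)$ and induced orientation $o'$,
\begin{equation}\label{eq:other}
\Sigma^o_{k,k|p'(k)}=1+t\{y_k(o)-y_k(o')\}+O(td^{-6}).
\end{equation}
If $j\to i$ in $o$, then $\psi(\Sigma^o)=0$. If $i\to j$, then $\psi(\Sigma^o)=\sqrt{tMF}+O(d\zeta^2)\ge n^{-1/4}$.

\emph{Step 2: reduction to in-degrees.} We claim that one Markov kernel, the same for all $o$, maps $N(y(o),\frac12I_d)$ to within total variation distance $o(1)$ of $N(0,\Sigma^o)^{\otimes n}$.

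Replacing the diagonal of $\Sigma^o$ by $1+ty_k(o)$ changes the law of the sample by $O(d^{-5})$, by \eqref{eq:KL} and Pinsker's inequality. Each observation is then a sum of two independent normal vectors. One has variances $1/2$ and covariances $\sqrt{tw_{k,l}}$, so its law does not depend on $o$. The other has independent coordinates with variances $\frac12+ty_k(o)$. For $n$ copies of the latter, the coordinatewise sums of squares are sufficient. They are independent with laws $(\frac12+ty_k(o))\chi^2_n$.

The law $\chi_n^2$ is within total variation distance $O(n^{-1/2})$ of $N(n,2n)$; see, e.g., \cite{Xia}. Since $y_k(o)\le d^2$, the $k$th sum of squares is within $O(td^2)$ of $N(n/2+\sqrt n\,y_k(o),\,n/2)$. These errors add up to $O(td^3)=o(1)$, which proves the claim.

\emph{Step 3: satisfiable formulas.} Let $Q_0$ be the prior on orientations that uses $o_0$ on the core and puts all bundles in state $0$. Take $o_1$ from Lemma \ref{lem:sat}. In the unscaled core graph, $y(o_1)-y(o_0)$ is an integer vector with sum zero that vanishes at constrained nodes. It is therefore a sum of at most $23M$ vectors $\mathbf 1_s-\mathbf 1_{s'}$ with $s,s'$ free. For each summand, select a separate bundle from $s$ to $s'$. Let $Q_1$ use $o_1$ on the core, state $1$ on the selected bundles, and state $0$ on the others. Both priors are supported on acyclic orientations.

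Under $Q_0$, the noisy in-degree vector is a function of the independent pairs $(Y,Z)$ of all bundles and of the noise at core nodes. Since $F=w_0Z_0$, under $Q_1$ it is the same function with $Z$ replaced by $Z-Z_0$ in the selected bundles. By Lemma \ref{lem:bundle}, the two laws are within $O(Mw_0)=o(1)$. By Step 2, so are the two mixture laws of the sample.

By honesty, $\tilde I$ contains zero with probability at least $1-\alpha$ under the first mixture. It contains a number at least $n^{-1/4}$ with probability at least $1-\alpha$ under the second. Hence, under the first mixture,
\begin{equation}\label{eq:yes}
P(|\tilde I|\ge n^{-1/4})\ge1-2\alpha-o(1).
\end{equation}

\emph{Step 4: unsatisfiable formulas.} We show that a) holds for $\Sigma=\Sigma^o$ and every $o$ in the support of $Q_0$. Let $G'$ be any ordering with $i$ before $j$. No bundle touches a constrained node. By Lemma \ref{lem:sat} and \eqref{eq:other}, there is therefore a node $k$ with
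\begin{equation}\label{eq:violation}
|\log\Sigma_{k,k|p'(k)}|\ge tF/2 .
\end{equation}
Suppose that $\Sigma'\in\M(G')$ has error variance $\sigma'^2$ and that $\rho(\Sigma,\Sigma')\le r$. Comparing determinants gives $|\log\sigma'^2|\le r$, and comparing conditional variances at $k$ then gives $2r\ge tF/2$. By \eqref{eq:signal}, every model within distance $1/\sqrt m$ of $\Sigma$ has $j$ before $i$. So $\omega_\Sigma(1/\sqrt m)=0$.

Now take a sample of size $m'\in\{m,n\}$ and put $e:=\sqrt{(\log d)/m'}$, so that $t\le e\le td$. By the chi-square tail bound and polarization, all entries of $\Sh-\Sigma$ are $O(e)$ with probability tending to one. Applying \eqref{eq:expand} to both matrices gives $v(k|S)=\Sigma_{k,k|S}+O(e)$ simultaneously for all $k$ and $S\not\ni k$. Hence $\log\bar v=O(e)$ and
\[
\ell(k|S)=\log\Sigma_{k,k|S}+O(e).
\]
By \eqref{eq:signal}, $e=o(tF)$. For $m'=m$, the threshold $\eta$ is $O(e)$ by \eqref{eq:etabound}. So \eqref{eq:violation} shows that no $G'$ is plausible, and $J^{\mathrm{ex}}=\{0\}$. For $m'=n$, apply \eqref{eq:KG} to a true ordering and to $G'$. For some constant $c>0$, this gives
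\[
\bar vK\exp\Big(\frac{d^{2-\varepsilon}}{dn}\Big)\le d+O\big(t^2d\log d+t^2d^{2-\varepsilon}\big),\qquad \bar vK_{G'}\ge d+c\,t^2d^{2-\varepsilon/2}.
\]
Thus all intervals \eqref{eq:SD} are empty, and $K$ is attained by an ordering with $j$ before $i$. So $C(d^{2-\varepsilon})=\{0\}$.

\emph{Step 5: the algorithm.} Given a formula, draw $o$ from $Q_0$, draw $n$ observations from $N(0,\Sigma^o)$, and accept if $|\tilde I|\ge n^{-1/4}$. Both $d$ and $n$ are polynomial in $M$. Since $\Sigma^o$ is well conditioned, the polynomially many digits read by $\tilde I$ can be generated in polynomial time with total variation error $o(1)$.

Suppose that the sequence in the theorem does not exist. By Step 4, property b) must then fail for all large unsatisfiable formulas and all $o$ in the support of $Q_0$. Such formulas are accepted with probability less than $1-2\alpha-\varepsilon$. Together with \eqref{eq:yes}, repetition gives a bounded-error algorithm for 3-SAT, contradicting $\mathrm{NP}\not\subseteq\mathrm{BPP}$.
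\end{proof}

\section{Conclusion}\label{sec:conclusion}

Under equal error variances, structure uncertainty can be accounted for in finite samples without enumerating orderings. Given $O(d^2\log d)$ times as much data, the interval \eqref{eq:I} matches every honest region at every distribution. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, an overhead of $d^{2-o(1)}$ is already needed to match one explicit exhaustive method. In terms of the dual likelihood statistic, polynomial time reaches critical values of order $d^2\log d$ but not $d^{2-\varepsilon}$.

The results have limits. At equal sample size, $I$ need not be shorter than $C$ when edges are weak, and Theorem \ref{thm:hard} shows that no honest polynomial-time interval can always be. Coverage holds for all $n\ge d$, but Theorem \ref{thm:main} b) applies only once $n$ is of order $d^2\log d$. We have not optimized $\kappa$ or the sample size of the hard instances. Finally, Theorem \ref{thm:main} counts operations on real numbers, whereas Theorem \ref{thm:hard} is stated for Turing machines. The reduction uses $\tilde I$ only as a subroutine, so a better interval in the real-number model would give a randomized polynomial algorithm for 3-SAT in that model.

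Lemma \ref{lem:pass} and the lemmas of Section \ref{sec:lemmas} hold for any positive definite matrix in place of $\Sh$. Normality enters the coverage proof only through the choice of $\eta$ and $q$, which suggests an extension to other error distributions. It also remains open whether the factor $\log d$ can be removed.

\appendix
\section{Proof of Lemma \ref{lem:bundle}}\label{app:bundle}

All distances are in total variation. Note that $Lw_0^{H-1}\le w_0$ and $L^{-1/2}\le w_0$.

We first compare the two laws of $Y$. The interior in-degrees of one path are $w_0(1+z_l-z_{l+1})$, $l=1,\dots,H$. The vector $(z_l-z_{l+1})_l$ vanishes at both constant $z$. By \eqref{eq:moments}, its mixed moments under $P_0$ and $P_1$ therefore agree up to order $H-2$. Expand the normal density to this order in its mean, around $(w_0,\dots,w_0)$. The polynomial terms have the same expectation in both states, and the remainder has $L^1$-norm $O(w_0^{H-1})$. Summing over the $L$ independent paths, the two laws of $Y$ are within $O(w_0)$.

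Next, we show that $Z$ is nearly independent of $Y$ in either state $\theta$. For path $k$, let $\hat\pi_k$ be the conditional probability of $z_1=1$ given $Y$. These variables are independent and identically distributed with mean $\pi_\theta$. By Pinsker's inequality, $2\operatorname{Var}(\hat\pi_k)$ is at most the mutual information between $z_1$ and the noisy in-degrees of the path. This information is at most the largest Kullback--Leibler divergence of their law given $z$ from the normal law centered at $(w_0,\dots,w_0)$, which is at most $Hw_0^2$.

Given $Y$, the variable $Z$ is a sum of independent Bernoulli variables with mean $\hat\mu:=\sum_k\hat\pi_k$ and variance $\hat s^2:=\sum_k\hat\pi_k(1-\hat\pi_k)$. The variance bound gives
\[
\mathbb E|\hat\mu-L\pi_\theta|=O(w_0\sqrt L),\qquad \mathbb E|\hat s^2-L\pi_0\pi_1|=O(w_0L).
\]
In particular, $\hat s^2\ge L\pi_0\pi_1/2$ except with probability $O(w_0)$. A sum of independent Bernoulli variables with mean $\mu$ and variance $s^2$ is within $O(1/s)$ of a $N(\mu,s^2)$ variable rounded to the nearest integer, with an absolute constant \cite[Theorem 7.1]{CGS}. Moreover, $N(\mu',s'^2)$ is within $O(|\mu'-\mu|/s+|s'^2/s^2-1|)$ of $N(\mu,s^2)$.

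Averaging over $Y$, the law of $(Y,Z)$ is thus within $O(w_0)$ of the product of the law of $Y$ and a rounded $N(L\pi_\theta,L\pi_0\pi_1)$ law. For $\theta=1$, subtracting the integer $Z_0$ brings the mean parameter within $1$ of $L\pi_0$. The two rounded laws are then within $O(L^{-1/2})$ of each other, and the lemma follows. \qed

\end{document}
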